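# A Short Proof of the Performance Bounds for Sparse Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task fitted Q-iteration couples the regression problems of several MDPs through a penalty. Calandriello, Lazaric and Restelli bounded its performance loss for a Group-LASSO penalty (GL–FQI) and for a feature-learning penalty (FL–FQI). We give one short proof of both bounds, whose only imported probabilistic inequality is Hoeffding's lemma. The usual analysis estimates the noise in the dual norm of each penalty. We observe that, for features bounded in Euclidean norm as these theorems assume, the Frobenius norm is enough. This removes the covering argument, the truncation of the noise and the maximal moment inequality. It also removes two hypotheses, symmetric noise and a lower bound on the number of tasks, and weakens the restricted eigenvalue condition. The printed statements need a few corrections, which we make explicit.

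## 1 Introduction

When related reinforcement learning tasks are solved together, structure shared by their value functions can compensate for a shortage of samples. Calandriello, Lazaric and Restelli [6] quantify this for fitted Q-iteration (FQI). Their main results are a bound for jointly sparse tasks [6, Thm. 2] and a bound for tasks that become jointly sparse after a rotation of the features [6, Thm. 3]. The first rests on a Group-LASSO theorem of [11], proved through an extension of Nemirovski's inequality. The second combines the nuclear-norm theorem of [14] with coverings of two spheres, a truncation of the noise, and a reformulation of the algorithm of [1]. Both use the error expansion of [12]. In [13, 2] the deterministic part of such regression bounds is unified, but the noise is still estimated separately for each penalty. In [8] sup-norm guarantees are derived for single-task LASSO–FQI with batch data, while [5] studies trace-norm multi-task regression with few samples per task.

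In this paper we show that neither theorem needs a noise estimate tailored to its penalty. The squared Frobenius norm of the noise matrix is a sum of independent terms, one per task, and a single exponential moment controls it. For FL–FQI this estimate can be used directly. For GL–FQI it misses the usual condition on the regularizer by a factor of two, which we recover by looking at the largest rows of the error. The remaining steps are classical, and we prove them in full.

We read the statements of [6] as the proofs there do. Three points are involved.

1. The regularizers refer to a squared loss divided by $2nT$. This is the normalization of the results of [11, 14] that are invoked, although [6, Eqs. 10, 14] omit it.
2. The factor $L^2$ printed in [6, Thm. 2] must be $L^4$, which is also what the original proof yields. The printed form follows when $L\le1$, and it cannot hold for all $L$ (Section 4).
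3. In [6, Thm. 3] the regularizer must be of the stated order, and the rank and curvature conditions must hold at the target of each iteration, as assumed in [6, Lemma 3]. If they are imposed only at the optimal weights, the statement is false (Appendix A).

Section 3 contains the common part of the argument. Sections 4 and 5 treat GL–FQI and FL–FQI. The single-task bound [6, Thm. 1] follows as a corollary in Section 4.

## 2 Preliminaries

### 2.1 Multi-Task Reinforcement Learning

We are given MDPs $(\mathcal X,\mathcal A,P_t,R_t,\gamma)$, $t\in[T]$, with rewards in $[0,1]$ and $2\le|\mathcal A|<\infty$. (With one action there is no loss to bound.) Put $Q_{\max}=1/(1-\gamma)$ and $(P_tv)(x,a)=\mathbb E_{y\sim P_t(\cdot|x,a)}v(y)$. The Bellman operator $\mathcal T_tQ=R_t+\gamma P_t\max_bQ(\cdot,b)$ is a $\gamma$-contraction in sup-norm, and its fixed point $Q_t^*$ takes values in $[0,Q_{\max}]$. We write $Q_t^\pi$ for the action-value function of a policy $\pi$.

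### 2.2 Fitted Q-iteration with a norm penalty

The features $\phi=(\varphi_1,\dots,\varphi_{d_x})^\top$ satisfy $\sup_x\|\phi(x)\|_2\le L$. The space $\mathcal F$ consists of the functions $f_w(x,a)=\phi(x)^\top w_a$, where $w=(w_a)_{a\in\mathcal A}\in\mathbb R^d$ and $d=|\mathcal A|d_x$. A tilde denotes truncation of a function to $[-Q_{\max},Q_{\max}]$.

Task $t$ has fixed states $x_{1,t},\dots,x_{n_x,t}$, whose feature vectors are the rows of $\Phi_t$. The sample size $n$ may be read as $n_x$ or as $|\mathcal A|n_x$, since we only use $n\ge n_x$.

For $\Delta\in\mathbb R^{d_x\times T}$, let $[\Delta]_t$ be its $t$-th column, and let $\Delta_S$ be $\Delta$ with the rows outside $S$ set to zero. The norm $\|\Delta\|_{2,1}$ is the sum of the Euclidean norms of the rows, and $\|\Delta\|_*$ is the sum of the singular values. Both dominate the Frobenius norm $\|\Delta\|_F$. We abbreviate $\|\Phi\Delta\|^2=\sum_t\|\Phi_t[\Delta]_t\|_2^2$.

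The algorithm starts from $\widehat Q_t^0=0$. At iteration $k$ it draws fresh independent states $y_{i,a,t}\sim P_t(\cdot|x_{i,t},a)$ and forms vectors $Z^k_{a,t}$ with entries
$$R_t(x_{i,t},a)+\gamma\max_b\widetilde Q_t^{k-1}(y_{i,a,t},b),$$
where $\widetilde Q_t^{k-1}$ is the truncation of $\widehat Q_t^{k-1}$. Given a norm $\Omega$ and $\lambda>0$, it computes for each action
$$\widehat W_a^k\in\arg\min_{W\in\mathbb R^{d_x\times T}}\ \frac1{2nT}\sum_{t=1}^T\big\|Z_{a,t}^k-\Phi_t[W]_t\big\|_2^2+\lambda\,\Omega(W),\tag{1}$$
and sets $\widehat Q_t^k(x,a)=\phi(x)^\top[\widehat W_a^k]_t$. After $K$ iterations it returns policies $\pi_t^K$ greedy for $\widehat Q_t^K$. We bound
$$\mathcal L_K=\frac1T\sum_{t=1}^T\big\|Q_t^*-Q_t^{\pi_t^K}\big\|_\infty^2 ,$$
which dominates the $L_2(\mu)$ loss of [6] for every distribution $\mu$.

## 3 Fitted Q–Iteration in Sparse MDPs

The following assumption is in force throughout. It combines Assumptions 1 and 2 of [6], with the transition matrices interpreted as in the discussion that follows them.

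**Assumption 1 (Sparse MDPs).** *For each task there is a set $J_t\subseteq[d]$ of size $s_t\ge1$ such that $\mathcal F_t=\{f_w:\operatorname{supp}w\subseteq J_t\}$ contains $R_t$, and contains $P_t[f(\cdot,\pi(\cdot))]$ for every $f\in\mathcal F$ and every policy $\pi$.*

A truncated function need not lie in $\mathcal F$, so we first check that truncation preserves the linear model.

**Lemma 1.** *If $f\in\mathcal F$, then $\mathcal T_t\tilde f\in\mathcal F_t$.*

*Proof.* Take the function in $\mathcal F$ equal to $\varphi_j$ for one action and to zero for the others, and a policy that plays this action exactly on a measurable set $B$. Assumption 1 gives $P_t(\mathbf 1_B\varphi_j)\in\mathcal F_t$. By linearity and uniform approximation, $P_t(h\varphi_j)\in\mathcal F_t$ for every bounded measurable $h$. If $f=f_w$ and $\pi$ is greedy for $f$, then $\max_b\tilde f(y,b)=c(y)\phi(y)^\top w_{\pi(y)}$ with $0\le c\le1$. This is a sum of functions of the form $h\varphi_j$. □

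We may therefore write $\mathcal T_t\widetilde Q_t^{k-1}(x,a)=\phi(x)^\top[W_a^k]_t$, with the weights of task $t$ supported in $J_t$. We call $W_a^k$ the *target*. The data satisfy
$$Z_{a,t}^k=\Phi_t[W_a^k]_t+\eta_{a,t}^k .\tag{2}$$
Given the earlier iterations, the noise entries are independent and centered, and each lies in an interval of length $2Q_{\max}$. Hoeffding's lemma [9] states that any such variable $\eta$ satisfies
$$\mathbb E e^{z\eta}\le e^{z^2Q_{\max}^2/2}\qquad(z\in\mathbb R).\tag{3}$$
Define the error $\Delta_a^k=\widehat W_a^k-W_a^k$, and the noise matrix $G_a^k$ with columns $\frac1{nT}\Phi_t^\top\eta_{a,t}^k$. We drop the indices $a,k$ when they are fixed.

The next lemma is the only probabilistic step in the two main theorems. It is a special case of the inequality of [10], and we borrow the Gaussian linearization used there.

**Lemma 2 (noise).** *Let $u\ge\log|\mathcal A|$. With probability at least $(1-|\mathcal A|e^{-u})^K$, for all $a$ and all $k\le K$,*
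$$\|G_a^k\|_F\le\lambda_u:=\frac{LQ_{\max}}{\sqrt{nT}}\Big(1+\sqrt{\frac{2u}T}\Big).$$

*Proof.* Fix $a,k$ and condition on the earlier iterations. Let $g_t=\Phi_t^\top\eta_t/(LQ_{\max}\sqrt{n_x})$ and $v_i=\phi(x_{i,t})/L$, so that $\|v_i\|_2\le1$. Let $\xi$ be an independent standard Gaussian vector. For $0<\theta<1$, Eq. 3 and the convexity of the exponential give
$$\mathbb Ee^{\theta\|g_t\|_2^2/2}=\mathbb Ee^{\sqrt\theta\langle\xi,g_t\rangle}\le\mathbb E\exp\Big(\frac{\theta}{2n_x}\sum_i\langle\xi,v_i\rangle^2\Big)\le\frac1{n_x}\sum_i\mathbb Ee^{\theta\langle\xi,v_i\rangle^2/2}\le\frac1{\sqrt{1-\theta}} .$$
The $g_t$ are independent. Take $r=\sqrt T+\sqrt{2u}$ and $\theta=1-T/r^2$. By Markov's inequality and $\log z\le z-1$,
$$\mathbb P\Big(\sum_t\|g_t\|_2^2>r^2\Big)\le\Big(\frac r{\sqrt T}\Big)^Te^{-(r^2-T)/2}\le e^{-(r-\sqrt T)^2/2}=e^{-u}.$$
Outside this event, $\|G\|_F\le LQ_{\max}\sqrt{n_x}\,r/(nT)\le\lambda_u$. A union bound over actions and successive conditioning over iterations finish the proof. □

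The second ingredient is the basic inequality for penalized least squares, in the form used in [13].

**Lemma 3 (one regression).** *If $\Delta=\Delta'+\Delta''$ and the target $W$ satisfies $\Omega(W+\Delta'')=\Omega(W)+\Omega(\Delta'')$, then*
$$\frac{\|\Phi\Delta\|^2}{2nT}+\lambda\Omega(\Delta'')\le\langle G,\Delta\rangle+\lambda\Omega(\Delta').$$

*Proof.* Comparing the objective in Eq. 1 at $\widehat W$ and at $W$, and using Eq. 2, gives
$$\frac{\|\Phi\Delta\|^2}{2nT}\le\langle G,\Delta\rangle+\lambda\Omega(W)-\lambda\Omega(W+\Delta).$$
The triangle inequality gives $\Omega(W+\Delta)\ge\Omega(W)+\Omega(\Delta'')-\Omega(\Delta')$. □

The last ingredient is the classical sup-norm analysis of approximate value iteration [3, 16], averaged over tasks.

**Lemma 4 (propagation).** *If $\frac1T\sum_a\|\Delta_a^k\|_F^2\le\varepsilon^2$ for all $k\le K$, then*
$$\mathcal L_K\le\frac8{(1-\gamma)^4}\big[L^2\varepsilon^2+\gamma^{2K}Q_{\max}^2\big].$$

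*Proof.* Let $e_t^k=\|\widehat Q_t^k-Q_t^*\|_\infty$. Truncation does not increase the distance to $Q_t^*$, so
$$e_t^k\le L\max_a\|[\Delta_a^k]_t\|_2+\gamma e_t^{k-1}.$$
By the triangle inequality in $\mathbb R^T$, the root mean square $\bar e^k$ over tasks satisfies $\bar e^k\le L\varepsilon+\gamma\bar e^{k-1}$. Hence $\bar e^K\le L\varepsilon/(1-\gamma)+\gamma^KQ_{\max}$.

For $\pi=\pi_t^K$, greediness gives $\max_bQ_t^*(y,b)\le Q_t^*(y,\pi(y))+2e_t^K$. Subtracting the Bellman equations of $Q_t^*$ and $Q_t^\pi$ yields
$$0\le Q_t^*-Q_t^\pi\le\gamma\big(2e_t^K+\|Q_t^*-Q_t^\pi\|_\infty\big).$$
Thus $\mathcal L_K\le4(\bar e^K)^2/(1-\gamma)^2$, and the claim follows. □

## 4 Group-LASSO Fitted Q–Iteration

### 4.1 The Algorithm

GL–FQI is the algorithm of Section 2.2 with $\Omega=\|\cdot\|_{2,1}$. It is meant for problems where the joint sparsity $\tilde s=|\bigcup_tJ_t|$ is small. By Lemma 1, at each iteration the targets $W_a^k$, $a\in\mathcal A$, have at most $\tilde s$ nonzero rows in total.

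### 4.2 Theoretical Analysis

We use the design condition of [6, Asm. 5], at a single level $s$.

**Assumption 2 (Restricted Eigenvalues at level $s$).** *There is $\kappa(s)>0$ such that $\|\Phi\Delta\|^2\ge n\kappa^2(s)\|\Delta_S\|_F^2$ whenever $|S|\le s$ and $\|\Delta_{S^c}\|_{2,1}\le3\|\Delta_S\|_{2,1}$.*

**Theorem 1 (GL–FQI).** *Let Assumption 1 hold, and let Assumption 2 hold at level $\tilde s$. If $u\ge\log|\mathcal A|$ and $\lambda\ge\lambda_u$, then with probability at least $(1-|\mathcal A|e^{-u})^K$,*
$$\mathcal L_K\le\frac8{(1-\gamma)^4}\left[\frac{64L^2T\lambda^2\tilde s}{\kappa^4(\tilde s)}+\gamma^{2K}Q_{\max}^2\right].\tag{4}$$
*In particular, let $\delta>0$, $D=(\log d)^{3/2+\delta}$ and*
$$\lambda=\frac{LQ_{\max}}{\sqrt{nT}}\Big(1+\frac D{\sqrt T}\Big)^{1/2},\qquad p=\frac{4\sqrt{\log(2d)\,[64\log^2(12d)+1]^{1/2}}}{D}.$$
*If $p<1$, then with probability at least $(1-p)^K$,*
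$$\mathcal L_K\le\frac8{(1-\gamma)^4}\left[\frac{64L^4Q_{\max}^2}{\kappa^4(\tilde s)}\,\frac{\tilde s}n\Big(1+\frac{(\log d)^{3/2+\delta}}{\sqrt T}\Big)+\gamma^{2K}Q_{\max}^2\right].\tag{5}$$

**Remark 1 (comparison with the original bound).** Eq. 5 is [6, Thm. 2], with the same regularizer and confidence. It needs the eigenvalue condition only at level $\tilde s$ instead of $2\tilde s$.

The original proof also produces $L^4$: one factor $L^2$ comes from the regression bound and one from the propagation. This power is forced. Replacing $\phi$ by $c\phi$ multiplies $L,\kappa,\lambda$ by $c$ and changes no $\widehat Q_t^k$, but it divides $L^2/\kappa^4$ by $c^2$. A bound with $L^2$ would thus eliminate the statistical term for every $n$. That is impossible, because for small enough rewards all iterates are zero, whichever action is optimal.

**Remark 2 (dependence on the dimension).** Eq. 4 contains no $d$, but the dimension still enters through $L/\kappa$. Indeed, testing Assumption 2 on matrices with one nonzero entry gives $d_x\kappa^2(s)\le L^2$. The same is true of the original bound, and it explains why the Frobenius norm loses nothing against it.

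*Proof of Theorem 1.* We first bound the error of one regression. Case (ii) below is the usual condition, and we need it only for Corollary 1.

**Lemma 5.** *Let Assumption 2 hold at level $s\ge1$, and let the set $J$ of nonzero rows of the target satisfy $|J|\le s$. Suppose that (i) $\|G\|_F\le\lambda$, or (ii) every row of $G$ has norm at most $\lambda/2$. Then $\|\Delta\|_F^2\le64T^2\lambda^2|J|/\kappa^4(s)$.*

*Proof.* Let $S$ index the $s$ rows of $\Delta$ of largest norm (all rows, if there are fewer). Put $N=\|\Delta\|_{2,1}$ and $m=\|\Delta_S\|_{2,1}$, so that $\|\Delta_J\|_{2,1}\le m$. Lemma 3 with $\Delta'=\Delta_J$ gives
$$\frac{\|\Phi\Delta\|^2}{2nT}+\lambda N\le\langle G,\Delta\rangle+2\lambda\|\Delta_J\|_{2,1}.\tag{6}$$
Every row of $\Delta$ has norm at most $m$, so $\|\Delta\|_F\le\sqrt{mN}$. Eq. 6 therefore gives $N\le\sqrt{mN}+2m$ in case (i), and $N\le N/2+2m$ in case (ii). Each implies $N\le4m$, so Assumption 2 applies to $S$.

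In both cases $\langle G,\Delta\rangle\le\lambda N$. Using Eq. 6 again,
$$\frac{\kappa^2(s)}{2T}\|\Delta_S\|_F^2\le2\lambda\|\Delta_J\|_{2,1}\le2\lambda\sqrt{|J|}\,\|\Delta_S\|_F .$$
Thus $\|\Delta_S\|_F\le4T\lambda\sqrt{|J|}/\kappa^2(s)$.

For the other rows we use the sorting argument familiar from [7, 4]. Each has norm at most $m/s$, and their norms sum to at most $3m$. Hence $\|\Delta_{S^c}\|_F^2\le3m^2/s\le3\|\Delta_S\|_F^2$, and $\|\Delta\|_F^2\le4\|\Delta_S\|_F^2$. □

On the event of Lemma 2, case (i) holds for all $a,k$. Summing over actions, we may apply Lemma 4 with $\varepsilon^2=64T\lambda^2\tilde s/\kappa^4(\tilde s)$. This proves Eq. 4.

For Eq. 5 take $u=D/4$. Since $1>p\ge11\log(2d)/D$ and $d\ge|\mathcal A|\ge2$, we have $u\ge2$ and $|\mathcal A|\le e^{D/8}$. The first inequality gives $(1+\sqrt{2u/T})^2\le1+4u/\sqrt T$, that is, $\lambda_u\le\lambda$. The second gives $|\mathcal A|e^{-u}\le e^{-D/8}\le8/D\le p$. □

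The single-task result [6, Thm. 1] follows as well. We state the column normalization that it inherits from [4]. Its regularizer is halved here because Eq. 1 halves the loss.

**Corollary 1 (LASSO–FQI).** *Let Assumption 1 hold. Suppose each $\Phi_t$ has columns of norm at most $\sqrt n$ and satisfies Assumption 2, as a single task, at level $s_t$ with constant at least $\kappa_{\min}$. Solve each task separately with $\lambda=\frac\delta2Q_{\max}\sqrt{\log d/n}$, where $\delta>8$ and $2d^{1-\delta/8}<1$. Put $\bar s=\frac1T\sum_ts_t$. With probability at least $(1-2d^{1-\delta/8})^{KT}$,*
$$\mathcal L_K\le\frac8{(1-\gamma)^4}\left[\frac{16\delta^2L^2Q_{\max}^2}{\kappa_{\min}^4}\,\frac{\bar s\log d}n+\gamma^{2K}Q_{\max}^2\right].$$

*Proof.* Fix a task and an iteration, and condition on the past. By Eq. 3 and Markov's inequality, each of the $d$ entries of the vectors $\frac1n\Phi_t^\top\eta_{a,t}$, $a\in\mathcal A$, exceeds $\lambda/2$ in absolute value with probability at most $2d^{-\delta^2/32}\le2d^{-\delta/8}$. So case (ii) of Lemma 5, with $T=1$, holds in all regressions with the stated probability. Sum its conclusion over actions, average over tasks, and apply Lemma 4. □

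## 5 Feature Learning Fitted Q–Iteration

### 5.1 Learned Representations and the Nuclear Norm

For each action, FL–FQI writes $W=UA$ with $U$ orthogonal, and minimizes over $(U,A)$ the loss of Eq. 1 plus $\lambda\|A\|_{2,1}$. The following identity is known from [1] and [6, Prop. 3]. It shows that FL–FQI is the algorithm of Section 2.2 with $\Omega=\|\cdot\|_*$.

**Proposition 1.** $\min\{\|A\|_{2,1}:W=UA,\ U\text{ orthogonal}\}=\|W\|_*$.

*Proof.* The product $UA$ is the sum over $j$ of column $j$ of $U$ times row $j$ of $A$. The triangle inequality gives $\|UA\|_*\le\|A\|_{2,1}$. Equality holds for $A=\Sigma V^\top$, where $W=U\Sigma V^\top$ is a singular value decomposition. □

### 5.2 Theoretical Analysis

Given subspaces $\mathcal U\subseteq\mathbb R^{d_x}$ and $\mathcal V\subseteq\mathbb R^T$ with orthogonal projectors $\Pi_{\mathcal U},\Pi_{\mathcal V}$, we split a matrix as in [15, 14]:
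$$\Delta''=(I-\Pi_{\mathcal U})\Delta(I-\Pi_{\mathcal V}),\qquad\Delta'=\Delta-\Delta''=\Pi_{\mathcal U}\Delta+(I-\Pi_{\mathcal U})\Delta\Pi_{\mathcal V}.\tag{7}$$
The next condition consists of Assumptions 6 and 7 of [6], applied to the targets as in [6, Lemma 3].

**Assumption 3 (Low Rank and Restricted Strong Convexity).** *There are $s^*$ and $\kappa>0$ such that, almost surely, the column and row spaces of each target $W_a^k$ lie in subspaces $\mathcal U,\mathcal V$ of dimension at most $s^*$ for which*
$$\|\Delta''\|_*\le3\|\Delta'\|_*\quad\Longrightarrow\quad\frac{\|\Phi\Delta\|^2}{2nT}\ge\kappa\|\Delta\|_F^2 .\tag{8}$$
*The subspaces may depend on the target.*

**Theorem 2 (FL–FQI).** *Let Assumptions 1 and 3 hold. If $u\ge\log|\mathcal A|$ and $\lambda\ge2\lambda_u$, then with probability at least $(1-|\mathcal A|e^{-u})^K$,*
$$\mathcal L_K\le\frac8{(1-\gamma)^4}\left[\frac{9|\mathcal A|L^2\lambda^2s^*}{2T\kappa^2}+\gamma^{2K}Q_{\max}^2\right].\tag{9}$$
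*In particular, let $\lambda=2LQ_{\max}\sqrt{(d+T)/n}$ and $p=|\mathcal A|e^{-(d+T)/32}$. If $p<1$, then with probability at least $(1-p)^K$,*
$$\mathcal L_K\le\frac8{(1-\gamma)^4}\left[\frac{18|\mathcal A|L^4Q_{\max}^2}{\kappa^2}\,\frac{s^*}n\Big(1+\frac dT\Big)+\gamma^{2K}Q_{\max}^2\right].\tag{10}$$

**Remark 1 (comparison with the original bound).** Eq. 10 is [6, Thm. 3]. The factor $|\mathcal A|$ also arises in the original proof, where it is absorbed into the $\mathcal O(\cdot)$. Since $|\mathcal A|\le d$, we have $p\le64e^{-(d+T)/64}$, so the constants in the confidence can be taken absolute. We need neither $T\gtrsim\log n$ nor the symmetric noise of [6, Lemma 3]. Larger regularizers are covered by Eq. 9. Some dependence on $\lambda$ is unavoidable, because a very large $\lambda$ makes every iterate zero.

**Remark 2 (a smaller regularizer).** Taking $\lambda=2\lambda_u$ with $u=(d+T)/32$ keeps the same confidence and reduces the statistical term of Eq. 10 by a factor of order $T^2$. This matters for large $T$, because the normalization in Eq. 8 forces $\kappa\le L^2/(2T)$ whenever some target is nonzero.

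*Proof of Theorem 2.* We work on the event of Lemma 2, fix $a,k$, and split the error as in Eq. 7. The matrices $W$ and $\Delta''$ have orthogonal column spaces and orthogonal row spaces. Their singular value decompositions therefore combine into one for $W+\Delta''$, and $\|W+\Delta''\|_*=\|W\|_*+\|\Delta''\|_*$. Moreover,
$$\langle G,\Delta\rangle\le\|G\|_F\|\Delta\|_F\le\frac\lambda2\big(\|\Delta'\|_*+\|\Delta''\|_*\big).$$
Lemma 3 now gives
$$\frac{\|\Phi\Delta\|^2}{2nT}+\frac\lambda2\|\Delta''\|_*\le\frac{3\lambda}2\|\Delta'\|_* ,$$
so Eq. 8 applies. By Eq. 7, $\Delta'$ is an orthogonal projection of $\Delta$ and has rank at most $2s^*$. Hence
$$\kappa\|\Delta\|_F^2\le\frac{3\lambda}2\|\Delta'\|_*\le\frac{3\lambda}2\sqrt{2s^*}\,\|\Delta\|_F .$$
Lemma 4 with $\varepsilon^2=9|\mathcal A|\lambda^2s^*/(2T\kappa^2)$ proves Eq. 9.

For Eq. 10 take $u=(d+T)/32$. Since $T\ge1$ and $d+T\ge2$,
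$$\lambda_u\le\frac{LQ_{\max}}{\sqrt n}\Big(1+\frac{\sqrt{d+T}}4\Big)\le LQ_{\max}\sqrt{\frac{d+T}n}=\frac\lambda2 .\qquad\square$$

## 6 Conclusions

The guarantees for GL–FQI and FL–FQI both follow from one tail bound on the Frobenius norm of the noise, the basic inequality, and the contraction of the Bellman operator. The proof gives explicit constants under fewer hypotheses than the original one. It depends on the Euclidean bound on the features. Sharp rates in terms of a coordinatewise bound, which the two theorems do not claim, would still call for dual-norm estimates.

## A Conditions at the Optimal Weights Do Not Suffice

Assumptions 6 and 7 of [6] are worded for the optimal weight matrix $W^*\in\mathbb R^{d\times T}$ alone. We show that the FL–FQI bound fails under that wording. Nothing here is used in the proofs above.

**The tasks.** Let $T\ge768$, $\omega=2\pi/T$, and
$$M_{xt}=\tfrac12\big(1+\cos(\omega(x-t))\big)\quad(x,t\in[T]),\qquad\gamma=\tfrac12(1+\cos\omega)=\max_{x\ne t}M_{xt}.$$
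The states are $0,1,\dots,T$. We set $\phi(0)=0$ and let $\phi(x)$ be the basis vector $\mathbf e_x\in\mathbb R^T$ for $x\ge1$, so $L=1$. State $0$ is absorbing and pays nothing.

Fix any number $|\mathcal A|\ge2$ of actions. One is called *go*, and the others lead to $0$ with no reward. In task $t$, *go* at state $t$ pays $1$ and leads to $0$. At $x\notin\{0,t\}$ it pays nothing, and leads to $t$ with probability $M_{xt}/\gamma$ and to $0$ otherwise.

Assumption 1 holds with $J_t$ the block of *go*. We have $Q_t^*(x,\textit{go})=M_{xt}$ for $x\ge1$, and all other optimal values vanish. So $W^*$ has a single nonzero block $M$, of rank $3$.

The design of task $t$ contains each state of $[T]\setminus\{t\}$ exactly $q$ times, and $n=q(T-1)$. The other reading of $n$ changes only constants below.

**Restricted strong convexity at $W^*$.** We use an incoherence argument of the kind standard in matrix completion. Let $\mathcal U,\mathcal V$ be the column and row spaces of $W^*$. Each is spanned by the vectors $1,\cos\omega x,\sin\omega x$ (placed in the block of *go* in the case of $\mathcal U$). The diagonal entries of their projectors are therefore at most $3/T$.

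Write $\Delta\in\mathbb R^{d\times T}$ as $\Delta=E+\sum_th_t\mathbf e_t^\top$, where $h_t$ consists of the entries of column $t$ that belong to state $t$. These are the unobserved entries, so $\|\Phi\Delta\|^2$, summed over actions, equals $q\|E\|_F^2$.

The $h_t$ have disjoint supports, so $\sum_{h_t\ne0}h_t\mathbf e_t^\top/\|h_t\|_2$ has operator norm at most one. Pairing it with $\Delta$ gives $\sum_t\|h_t\|_2\le\|\Delta\|_*$. Since $h_t$ has at most one nonzero entry in the block of *go*, Eq. 7 gives
$$\|(h_t\mathbf e_t^\top)'\|_*\le2\sqrt{3/T}\,\|h_t\|_2\le\tfrac18\|h_t\|_2,\qquad\|E'\|_*\le\sqrt6\,\|E\|_F .$$
If $\|\Delta''\|_*\le3\|\Delta'\|_*$, it follows that
$$\|\Delta\|_*\le4\|\Delta'\|_*\le\tfrac12\|\Delta\|_*+4\sqrt6\,\|E\|_F .$$
Hence $\|\Delta\|_F^2\le384\|E\|_F^2$, and Eq. 8 holds at $W^*$ with $\kappa=1/(768T^2)$.

**Failure of the bound.** Every observed reward is zero, so every iterate is zero. Break ties by any fixed order on the actions, and label the actions so that *go* is not first. The returned policies then never play *go*. For $\mu$ uniform on $[T]\times\{\textit{go}\}$, the squared $L_2(\mu)$ loss of each task is, with probability one,
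$$\frac1T\sum_{x\ne t}M_{xt}^2=\frac38-\frac1T .$$
On the other hand, $1-\gamma\ge4/T^2$, so the statistical term of [6, Thm. 3] is $\mathcal O(T^{16}/n)$. Choose $q=T^{16}$, which respects $T\gtrsim\log n$, and then choose $K$ large. The claimed bound is $\mathcal O(1/T)$ with positive probability, a contradiction for large $T$. □
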